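# Approximate Consistency of Kernel Matrix Approximation: Short Direct Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Liao showed that kernel selection criteria computed from Nyström and multilevel circulant approximations of the kernel matrix are approximately consistent. Their proofs import relative-error theorems for column sampling and a calculus of matrices with exponentially decaying entries. We give direct proofs. Their theorem on the standard Nyström method takes three lines and holds with probability one. Their three theorems on circulant approximation follow, with sharper bounds, from one weighted resolvent inequality, which we prove from the definitions. Their theorem on the modified Nyström method follows from a variance computation; only here, and only for unbounded kernels, do we use a published guarantee for the sampler.

## 1 Introduction

The quality of a kernel method depends on its kernel, which is usually chosen by minimizing an error estimate over a set of candidates. With $l$ examples, evaluating such an estimate typically takes $O(l^3)$ operations per candidate. Replacing the kernel matrix by a low-rank or circulant matrix lowers this cost, but it also changes the quantity being minimized.

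Ding and Liao [5] introduced approximate consistency to measure this change. Their main result is divided into five theorems. Theorems 1 and 2 of [5] treat Nyström approximation. Theorems 3–5 treat multilevel circulant matrix (MCM) approximation and require most of the machinery. We prove all five again.

For the standard Nyström method, it suffices to notice that the criterion takes values in a fixed interval. For MCM approximation, the exact and approximate matrices differ appreciably only near the boundary of the index box. One diagonal weight records this fact, and conjugation by that weight commutes with inversion. We therefore never estimate the entries of an inverse or of a product of full matrices.

Section 2 discusses earlier work. Section 3 fixes the criteria and the approximations, Section 4 states the results, and Section 5 concludes. The proofs are in Appendices A and B, which are independent of each other.

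## 2 Related Work and Contributions

The Nyström analysis in [5] combines a resolvent estimate in the style of Cortes, Mohri and Talwalkar [3] with the trace norm bound of Gittens and Mahoney [9] and the Frobenius norm bound of Wang and Zhang [14]. We need none of these for Theorem 1 of [5]. For Theorem 2 we keep the resolvent estimate and add the variance argument of Frieze, Kannan and Vempala [8], in the adaptive form of Deshpande et al. [4].

MCM approximation of kernel matrices is due to Song and Xu [10,11]. The analysis in [5] uses their decay classes and their notion of asymptotic equivalence. It imports three results on products and inverses in these classes and adds three more. It then cites [10] for the equivalence of the two matrices and for estimates of quadratic forms and traces. Later papers treat a criterion-driven Nyström sampler [7] and give a journal account of both approximations [6]. We know these two only from their abstracts, so our comparison of proofs is with [5].

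Two ideas in our MCM proof are borrowed. Conjugating a resolvent by an exponential weight is the method of Combes and Thomas [2]. Strohmer [12] used the fact that the difference between a Toeplitz matrix and its circulant approximation acts only where the circulant solution is small; see also [13]. Our contribution is a single inequality, Lemma 2, which replaces the whole calculus and controls both criteria at once.

The inequality also repairs two steps of [5]. There, the MCM is asserted to be positive definite, which can fail. Also, Theorem 5 is deduced from a bound that requires decaying outputs and need not tend to zero for very elongated index boxes.

## 3 Approximate Kernel Selection

Let $(x_i,y_i)$ be $l$ examples with $|y_i|\le M$, and let $K=[\kappa(x_i,x_j)]\succeq0$ be the kernel matrix, with eigenvalues $\lambda_1(K)\ge\dots\ge\lambda_l(K)$. The noiseless output is $\dot y=\mathbb Ey$, and the noise has covariance $\sigma^2I$. Bounds assumed on the outputs apply to both $y$ and $\dot y$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors.

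Given the regularization parameter $\mu>0$ and a symmetric matrix $A$, put
$$\eta=\mu l,\qquad R_A=(I+A/\eta)^{-1}.$$
In this notation, the criteria (3) and (5) of [5] are $\mathcal C_1$ and $\mathcal C_2=\mathrm{bias}+\mathrm{variance}$, where
$$\mathcal C_1(A)=\frac{y^TR_Ay}{l},\qquad \mathrm{bias}(A)=\frac{\|R_A\dot y\|^2}{l},\qquad \mathrm{variance}(A)=\frac{\sigma^2}{l}\|I-R_A\|_F^2. \tag{1}$$
If $A\succeq0$, then $0\preceq R_A\preceq I$. Whenever $R_A$ exists,
$$R_A-R_K=\eta^{-1}R_K(K-A)R_A. \tag{2}$$

**Nyström approximation.** Let $G$ consist of $c$ sampled columns of $K$, and let $D$ be the corresponding $c\times c$ submatrix. The standard approximation is $\tilde K=GD_k^\dagger G^T$, where $D_k$ is the best rank $k$ approximation of $D$. Its untruncated version is $GD^\dagger G^T$. The modified approximation is $\tilde K=PKP$, where $P=GG^\dagger$ projects onto the span of the sampled columns. All three matrices are positive semidefinite.

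The modified method [14] samples in two stages. The first chooses some columns and leaves the residual $B=(I-P_1)K$, where $P_1$ projects onto their span. The second draws the remaining $c'\ge c/2$ columns independently, with probabilities $\pi_i=\|Be_i\|^2/\|B\|_F^2$.

**MCM approximation.** Fix the number of levels $p$. Write $[n]=\{0,\dots,n-1\}$, and for $\mathbf m\in\mathbb N^p$ index the examples by $[\mathbf m]=\prod_{s\in[p]}[m_s]$. Thus $l=\prod_sm_s$. Let $m_{\min}=\min_sm_s$.

Suppose $\kappa(x,x')=\varphi(\|x-x'\|)$. Given step sizes $h_{\mathbf m,s}>0$, set
$$|n|_h=\|(n_sh_{\mathbf m,s})_{s\in[p]}\|,\qquad t(n)=\varphi(|n|_h)\qquad(n\in\mathbb Z^p).$$
The MCM of [10], whose construction is restated in [15, Algorithm 1], is the symmetric matrix
$$U_{ij}=\sum_{n\in N_0\times\dots\times N_{p-1}}t(n),\qquad N_s=\begin{cases}\{0\},&i_s=j_s,\\ \{|i_s-j_s|,\ m_s-|i_s-j_s|\},&i_s\ne j_s.\end{cases} \tag{3}$$

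## 4 Approximate Consistency

For a criterion $\mathcal C$ and an approximation $\tilde K$, write $\Delta\mathcal C=|\mathcal C(K)-\mathcal C(\tilde K)|$. Except in Theorem 4, $\mu$ is a fixed constant.

**Definition 1** ([5]). An approximation algorithm has *strong approximate consistency* for $\mathcal C$ if $\Delta\mathcal C=o(1)$ as $l\to\infty$, and *$q$-order approximate consistency* if $\Delta\mathcal C=o(l^q)$. For a randomized algorithm, the bound is meant in expectation or with high probability.

### 4.1 Approximate Consistency of Nyström Approximation

We use the two assumptions of [5], omitting their lower bound on $\lambda_k(K)$.

**Assumption 1.** $\lambda_{k+1}(K)=O(l/c^{1-\rho})$ for some $\rho\in(0,1/2)$.

**Assumption 2.** The rank $k\le c$ is fixed, and $c=rl$ for a fixed $r\in(0,1)$.

Together they give $\lambda_{k+1}(K)=O(l^\rho)$. Let $\epsilon\in(0,1]$. The results of this subsection are proved in Appendix A.

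**Theorem 1.** *Under Assumptions 1 and 2, the standard Nyström approximation satisfies, for every choice of columns,*
$$\Delta\mathcal C_1\le M^2\le\frac{\tau M^2(1+\epsilon)}{\mu r^{1-\rho}l^{1-\rho}}(l-k)=o(l^{1/2}),$$
*with $\tau=\mu/(1-r)$. Any other constant $\tau>0$ works for all large $l$.*

This is Theorem 1 of [5], with probability one in place of $0.6-\delta$ and with no condition on the sampling. The next statement is not needed for it, but shows what leverage score sampling adds.

**Proposition 1.** *Under Assumptions 1 and 2, draw the columns independently according to the rank $k$ leverage scores, and use the untruncated approximation, as in the bounds of [9]. For $\delta\in(0,1)$, with probability at least $1-\delta-4k^2/c$,*
$$\Delta\mathcal C_1\le\Big(3+2\sqrt{k/(r\delta)}\Big)^2\,\frac{M^2\lambda_{k+1}(K)}{\mu l}=O(l^{\rho-1}).$$

This gives the strong consistency that [5] did not obtain for this method. The same order can also be extracted from the spectral norm bound of [9].

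**Theorem 2.** *Under Assumptions 1 and 2, if $\mathbb E\|B\|_F=O(l)$, the modified Nyström approximation satisfies $\mathbb E\,\Delta\mathcal C_1=O(M^2/(\mu\sqrt l))$. In particular, for some constant $\tau$,*
$$\mathbb E\,\Delta\mathcal C_1\le\frac{\tau M^2(1+\epsilon)}{\mu r^{1-\rho}l^{1-\rho}}\sqrt{l-k}\longrightarrow0 .$$

This contains Theorem 2 of [5], because the condition on $B$ holds in their setting. For a bounded kernel it is automatic, since $\|B\|_F\le\|K\|_F\le l\sup|\kappa|$.

For an unbounded kernel we use our only imported result. The first stage of [14] is the algorithm of [1], which guarantees $\mathbb E\|B\|_F^2\le(1+\epsilon)\sum_{t>k}\lambda_t(K)^2$ with $(2k/\epsilon)(1+o(1))$ columns. The right side is $O(l^{1+2\rho})=O(l^2)$. In this case we improve the rate but do not claim a self-contained proof.

### 4.2 Approximate Consistency of MCM Approximation

Now $\tilde K=U$. The hypotheses are those of [5], with positive constants independent of $\mathbf m$. Let $\delta_m(j)=\frac m2-|\frac m2-j|=\min\{j,m-j\}$.

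- **(H1)** $|\varphi(u)-\varphi(v)|\le c_0|u-v|^\beta$.
- **(H2)** $h_{\mathbf m,s}\ge h$.
- **(H3)** $|\varphi(u)|\le c_1e^{-\lambda_1|u|}$.
- **(H4)** $\big|\,\|x_i-x_j\|-|i-j|_h\big|\le c_2\sum_{s}\big(e^{-\lambda_2\delta_{m_s}(i_s)}+e^{-\lambda_2\delta_{m_s}(j_s)}\big)$.

We take $\delta_m$ from Definition 3 of [5], and we read (H4) as two-sided, since an upper bound alone would let all inputs cluster at one point. Some statements in [5] also assume that the outputs decay:

- **(H5)** $|y_i|\le c_3e^{-r_1\nu(i)}$, where $\nu(i)=\|\mathbf m/2-i\|$.

The next two theorems are proved in Appendix B.

**Theorem 3.** *Assume (H1)–(H4). Then $R_U$ exists for all but finitely many $\mathbf m$. There is a constant $C$ such that, whenever it exists,*
$$\Delta\mathrm{variance}\le\frac{C\sigma^2}{\eta\,m_{\min}},\qquad \Delta\mathcal C_1+\Delta\mathrm{bias}\le\frac{CM^2}{\eta\sqrt{m_{\min}}}. \tag{4}$$
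*If (H5) also holds, there are constants $C,r_0>0$ such that*
$$\Delta\mathcal C_1+\Delta\mathrm{bias}\le\frac{C}{\eta\,l}\,e^{-r_0m_{\min}}. \tag{5}$$

Since $\eta\ge\mu$, (4) shows that $\Delta\mathcal C_1$ and $\Delta\mathcal C_2$ tend to zero as $m_{\min}\to\infty$. This gives Theorems 3 and 5 of [5], without (H5). Their Theorem 4 asserts the bounds $C\sigma^2/m_{\min}$ for the variance and, under (H5), $C\mu^2l^{3/2}e^{-r_0m_{\min}}$ for the bias. These follow from (4) and (5).

With a few more lines, the argument also applies when $\eta$ does not grow.

**Theorem 4.** *Let $\mu$ depend on $\mathbf m$, subject to $\eta=\mu l\ge\eta_0>0$. Under the respective hypotheses, (4) and (5) hold whenever $U\succeq-\frac\eta2I$, with constants depending on $\eta_0$ instead of $\mu$. The condition on $U$ holds for all sufficiently large $m_{\min}$.*

In particular, Theorems 3 and 4 of [5] remain true, for such $U$, if the regularized matrix is read as $K+\mu I$. That reading takes $\eta$ constant and multiplies $\mathcal C_1$ and the bias in (1) by $l$ and $l^2$, which (5) accommodates.

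The matrix $U$ can be indefinite. For $p=1$ and $l=3$ it has the eigenvalue $t(0)-t(1)-t(2)$, which is negative for a wide Gaussian kernel.

## 5 Conclusion

The $\frac12$-order consistency of the standard Nyström method is a consequence of the boundedness of the criterion, and the strong consistency results for column sampling come from second moments. For MCM approximation, one diagonal weight gives all the estimates of [5]: the variance is controlled by the trace of the weight, and the other terms by the weighted norm of the outputs.

## Appendix A: Proof of Theorem 1, Proposition 1 and Theorem 2

*Proof (Theorem 1).* Both $R_K$ and $R_{\tilde K}$ lie between $0$ and $I$, so both values of $\mathcal C_1$ lie in $[0,M^2]$. The second inequality holds because $l-k\ge(1-r)l\ge(1-r)(rl)^{1-\rho}$. Finally, $(l-k)/(rl)^{1-\rho}$ has order $l^\rho$, so it tends to infinity and is $o(l^{1/2})$. ∎

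The other two proofs use two standard facts. First, (2) gives, for any $\tilde K\succeq0$,
$$\Delta\mathcal C_1\le\frac{M^2}{\mu l}\|K-\tilde K\|. \tag{6}$$
Second, the average $\bar X$ of $n$ independent copies of a random matrix $X$ satisfies
$$\mathbb E\|\bar X-\mathbb EX\|_F^2\le\mathbb E\|X\|_F^2/n. \tag{7}$$
Let the columns of $V\in\mathbb R^{l\times k}$ be orthonormal eigenvectors of $K$ for its $k$ largest eigenvalues.

*Proof (Proposition 1).* The sampling probabilities are $\pi_i=\|V^Te_i\|^2/k$. Let $Z$ be the average of $e_ie_i^TV/\pi_i$ over the $c$ draws. Then $\mathbb EZ=V$, and (7) gives
$$\mathbb E\|Z-V\|_F^2\le k/r,\qquad \mathbb E\|V^TZ-I\|_F^2\le k^2/c.$$
By Markov's inequality, with the stated probability we have $\|Z\|\le1+\sqrt{k/(r\delta)}$ and $\|V^TZ-I\|\le\frac12$. On this event, $Q=I-Z(V^TZ)^{-1}V^T$ satisfies $V^TQ=0$ and $\|Q\|\le3+2\sqrt{k/(r\delta)}$.

We have $\tilde K=K^{1/2}\Pi K^{1/2}$, where $\Pi$ projects onto the span of the sampled columns of $K^{1/2}$. Hence $E=K-\tilde K$ satisfies $0\preceq E\preceq K$ and $EZ=0$. Therefore
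$$E=Q^TEQ\preceq Q^TKQ\preceq\lambda_{k+1}(K)\|Q\|^2I,$$
and (6) finishes the proof. ∎

*Proof (Theorem 2).* Since $K-PKP=(I-P)K+PK(I-P)$,
$$\|K-\tilde K\|\le2\|(I-P)K\|\le2\lambda_{k+1}(K)+2\|(I-P)KV\|_F.$$
Condition on the first stage. We may assume $B\ne0$, since otherwise $\tilde K=K$.

For a column $v$ of $V$, let $z$ be the average of $v_iBe_i/\pi_i$ over the $c'$ second-stage draws. It has mean $Bv$ and lies in the range of $P$. Thus $(I-P)Kv=(I-P)(Bv-z)$, and (7) gives $\mathbb E\|(I-P)Kv\|^2\le\|B\|_F^2/c'$.

Sum over the $k$ columns, apply Jensen's inequality, and average over the first stage:
$$\mathbb E\|K-\tilde K\|\le2\lambda_{k+1}(K)+2\sqrt{k/c'}\;\mathbb E\|B\|_F=O(\sqrt l).$$
Now apply (6). The last assertion follows from $\sqrt{l-k}/(rl)^{1-\rho}\ge\sqrt{(1-r)/l}$ and $\rho<1/2$. ∎

## Appendix B: Proof of Theorem 3 and Theorem 4

Throughout, $C$ denotes constants independent of $\mathbf m$, $i$ and $j$. Define the circular distance and the depth in the index box by
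$$d(i,j)=\max_s\delta_{m_s}(|i_s-j_s|),\qquad b(i)=\min_s\delta_{m_s}(i_s).$$
The triangle inequality on each cycle $\mathbb Z/m_s\mathbb Z$ gives $|b(i)-b(j)|\le d(i,j)$.

Put $a=\min\{\lambda_1h,\beta\lambda_2\}/6$. The spectral norm of a matrix is at most its largest absolute row or column sum. Consequently,
$$|A_{ij}|\le e^{-a\,d(i,j)}\ \text{ for all } i,j\quad\Longrightarrow\quad\|A\|\le\sum_{n\in\mathbb Z^p}e^{-a\|n\|_\infty}<\infty. \tag{8}$$

**Lemma 1.** *Under (H1)–(H4),*
$$|U_{ij}|\le Ce^{-2a\,d(i,j)},\qquad |K_{ij}-U_{ij}|\le Ce^{-2a(d(i,j)+b(j))}.$$

*Proof.* Write $d=d(i,j)$ and $g=\min\{b(i),b(j)\}$. We compare both entries with $t(i-j)$.

By (H2) and (H3), $|t(n)|\le c_1e^{-6a\|n\|_\infty}$. The sum (3) has at most $2^p$ terms, each with $\|n\|_\infty\ge d$. The term with $n=(|i_s-j_s|)_s$ equals $t(i-j)$. Every other term has a coordinate
$$n_s=m_s-|i_s-j_s|\ge m_s-\max\{i_s,j_s\}\ge g.$$
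Hence
$$|U_{ij}|\le Ce^{-6ad},\qquad|U_{ij}-t(i-j)|\le Ce^{-6ag}.$$

By (H4), $\|x_i-x_j\|$ is within $2pc_2e^{-\lambda_2g}$ of $|i-j|_h$. In particular, it is at least $hd-2pc_2$. So (H3) and (H1) give, respectively,
$$|K_{ij}|\le Ce^{-6ad},\qquad|K_{ij}-t(i-j)|\le Ce^{-6ag}.$$

Thus $|K_{ij}-U_{ij}|\le Ce^{-6a\max\{d,g\}}$. To finish, note that $d+b(j)\le2d+g\le3\max\{d,g\}$. ∎

Fix $\theta\in(0,a]$, with $\theta\le r_1/2$ if (H5) is assumed, and define the weight
$$W=\operatorname{diag}\big(e^{-\theta b(i)}\big)_{i\in[\mathbf m]}.$$

**Lemma 2.** *The matrix $R_U$ exists for all but finitely many $\mathbf m$. Whenever it exists, $\|R_U\|\le C$ and*
$$\|(R_U-R_K)v\|\le\frac C\eta\|Wv\|\qquad\text{for every }v.$$

*Proof.* By Lemma 1 and $|b(i)-b(j)|\le d(i,j)$, the entries of $U$, $WUW^{-1}$ and $(K-U)W^{-1}$ are at most $Ce^{-a\,d(i,j)}$ in absolute value. By (8), the norms of these three matrices are at most a constant $C_0$.

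If $\eta\ge2C_0$, the Neumann series shows that
$$R_U=(I+U/\eta)^{-1}\qquad\text{and}\qquad WR_UW^{-1}=(I+WUW^{-1}/\eta)^{-1}$$
exist and have norm at most $2$. Only finitely many $\mathbf m$ have $\eta=\mu l<2C_0$, so both norms are bounded over all $\mathbf m$ for which $R_U$ exists. Finally, (2) gives
$$(R_U-R_K)v=\eta^{-1}\,R_K\cdot(K-U)W^{-1}\cdot WR_UW^{-1}\cdot Wv,$$
and each of the three matrix factors has bounded norm. ∎

*Proof (Theorem 3).* Apply Lemma 2 in (1) to $y$, to $\dot y$, and to each $e_i$. For the squared norms, use $\big|\|u\|^2-\|w\|^2\big|\le(\|u\|+\|w\|)\|u-w\|$. This gives
$$\Delta\mathcal C_1\le\frac{C\|y\|\|Wy\|}{\eta l},\qquad\Delta\mathrm{bias}\le\frac{C\|\dot y\|\|W\dot y\|}{\eta l},\qquad\Delta\mathrm{variance}\le\frac{C\sigma^2\operatorname{tr}W}{\eta l}. \tag{9}$$
Since $e^{-\theta b(i)}\le\sum_se^{-\theta\delta_{m_s}(i_s)}$,
$$\operatorname{tr}W\le\sum_s\frac l{m_s}\cdot\frac2{1-e^{-\theta}}\le\frac{Cl}{m_{\min}}.$$
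Also $\|y\|^2\le M^2l$ and $\|Wy\|^2\le M^2\operatorname{tr}W$, and likewise for $\dot y$. Substituting in (9) proves (4).

Now assume (H5). From $b(i)\ge m_{\min}/2-\nu(i)$ and $\theta\le r_1/2$ we get
$$|(Wy)_i|\le c_3\,e^{-\theta m_{\min}/2}\,e^{-r_1\nu(i)/2}.$$
The vectors $\mathbf m-2i$ are distinct points of $\mathbb Z^p$, so $\sum_ie^{-r_1\nu(i)}\le\sum_{n\in\mathbb Z^p}e^{-r_1\|n\|/2}<\infty$. Hence $\|y\|\le C$ and $\|Wy\|\le Ce^{-\theta m_{\min}/2}$, and likewise for $\dot y$. Substituting in (9) proves (5) with $r_0=\theta/2$. ∎

*Proof (Theorem 4).* Above, the assumption that $\mu$ is fixed served only to bound $R_U$ and $WR_UW^{-1}$. We bound them differently.

Convexity gives $e^{\theta d}-1\le(\theta/a)e^{ad}$ for $d\ge0$. By Lemma 1 and (8), it follows that $\|WUW^{-1}-U\|\le C\theta$, with $C$ independent of $\theta$. Decrease $\theta$ until $C\theta\le\eta_0/4$. If $U\succeq-\frac\eta2I$, then for every $v$,
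$$\|(I+U/\eta)v\|\ge\tfrac12\|v\|,\qquad\|(I+WUW^{-1}/\eta)v\|\ge\tfrac14\|v\|.$$
So $\|R_U\|\le2$ and $\|WR_UW^{-1}\|\le4$, as required.

It remains to verify the condition on $U$ for large $m_{\min}$. Being multilevel circulant, $U$ has an orthonormal basis of Fourier eigenvectors $v$, whose entries all have modulus $l^{-1/2}$. Since $K\succeq0$, the eigenvalue of such a $v$ satisfies
$$v^*Uv\ge-\|(K-U)v\|\ge-C_0\|Wv\|\ge-C_0\sqrt{\operatorname{tr}W/l}\ge-\frac{C}{\sqrt{m_{\min}}}.$$
This exceeds $-\eta_0/2$ once $m_{\min}$ is large. ∎
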